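# Limits of validity of bootstrap bands for shift functions based on ranked set samples

Claude

*Autonomous unpublished manuscript*

**Abstract** Ghosh and Tiwari (2007) proposed constant-width bootstrap confidence bands for the horizontal and vertical shift functions of two ranked set samples. We study how far the validity of these bands extends, for fixed set sizes, perfect ranking and a class of designs containing all balanced and simple random samples. Away from the extreme tails, the horizontal band has at least nominal asymptotic coverage, uniformly over all continuous distributions. It suffices that the expected number of observations in each excluded tail tends to infinity. For continuous distributions, coverage over the whole range is asymptotically exact if the second quantile function approaches finite end points at rate $O(p^{r/2})$, where $r$ is the most extreme rank measured, counted from the end in question. No densities are needed. Both results have analogues for the vertical band, after an arbitrarily small adjustment of its critical value. Examples show that the rate $p^{r/2}$ cannot be weakened, that the vertical band has limiting coverage zero for the Weibull–exponential pair simulated by Ghosh and Tiwari, and that computing a band on a finite grid can bring its coverage arbitrarily close to zero.

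**Keywords** Shift function · Q–Q plot · ROC curve · Bootstrap · Coverage probability · Nomination sampling

## 1 Introduction

Two distribution functions $F$ and $G$ may be compared through the horizontal and vertical shift functions

$$\Delta(x)=G^{-1}\circ F(x)-x,\quad 0<F(x)<1,\qquad\quad \Lambda(p)=G\circ F^{-1}(p)-p,\quad 0<p<1,$$

where inverses are left-continuous. The first describes the Q–Q plot. The second describes the P–P plot and, after a reflection, the ROC curve. A simple way to obtain a band for either function is to bootstrap the largest absolute error of its empirical version.

Doksum (1974) and Doksum and Sievers (1976) constructed bands for $\Delta$ by inverting distribution-free tests. Inversion needs no smoothness, and Chernozhukov et al. (2020) use it for discrete outcomes. The theory for the direct bootstrap has rested instead on weak convergence of the error process. Bickel and Freedman (1981) treated the quantile process under a positive continuous density, and Lu et al. (1994) and Li et al. (1996) treated the two shift functions with censored data. Zwingmann and Holzmann (2020) relaxed the assumptions on the density by weakening the topology. Beare and Kaji (2025, 2026) obtained bootstrap approximations in $L^1$ for absolutely continuous quantile and P–P curves. They also showed that the quantile process has no weak limit in $L^1$ without local absolute continuity. At a single irregular quantile the bootstrap is known to be inconsistent (Knight, 1998).

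In ranked set sampling, each observation is a prescribed order statistic of its own small set of units. Ghosh and Tiwari (2007) extended both bootstrap bands to such samples. Their Theorems 4 and 5 assert asymptotically exact coverage over the whole range and state no smoothness or tail conditions. The supporting arguments use compact differentiability, and so concern smooth distributions on interior intervals. This leaves open how much of the unrestricted assertion is true.

In this article we show that smoothness can be dropped almost entirely, while a tail condition cannot. Under the design conditions of Sect. 2, we prove a lower bound on coverage that is uniform over continuous distributions and excludes only the extreme tails. We then find the sharp tail envelope for coverage over the whole range. For the vertical band, both results allow an arbitrarily small adjustment of the critical value. The reason smoothness is unnecessary is that the bootstrap perturbs a curve at slightly wrong locations. This can ruin the approximation at a given point, but a supremum over all locations is insensitive to it. On a finite grid this protection is lost, and we show that coverage can then be arbitrarily low.

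We write $\wedge$ and $\vee$ for minimum and maximum, $\mathrm{id}$ for the identity map, and $\xrightarrow{d}$ for convergence in distribution. The abbreviation "w.h.p." means "with probability tending to one".

Section 2 defines the bands, and Sect. 3 gives the coverage results. Section 4 contains the examples that limit them, and Sect. 5 concludes. Proofs of the theorems are in the Appendix.

## 2 Bootstrapped shift functions

Let $\boldsymbol X$ (sample $j=1$) and $\boldsymbol Y$ (sample $j=2$) be independent generalized ranked set samples from $F$ and $G$. Row $i$ of sample $j$ consists of $m_{ji}$ independent copies of the $r_{ji}$th order statistic in a set of size $k_{ji}$. Rows are independent, and their number, ranks and set sizes are fixed. Put $M_j=\sum_i m_{ji}$ and $M=M_1+M_2$. We let $M\to\infty$ along an increasing sequence whose consecutive terms have bounded ratios, with

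$$m_{ji}/M_j\to q_{ji}>0,\qquad M_1/M\to\lambda\in(0,1).$$

Let $B_{r,k}$ be the Beta$(r,k-r+1)$ distribution function and let $h_j=\sum_i q_{ji}B_{r_{ji},k_{ji}}$. As in Chen (2001) and Ghosh and Tiwari (2007), the estimators are

$$\hat F=h_1^{-1}\circ\sum_i q_{1i}\hat F_i,\qquad \hat G=h_2^{-1}\circ\sum_i q_{2i}\hat G_i,$$

where $\hat F_i$ and $\hat G_i$ are the empirical distribution functions of the rows. Substitution gives $\hat\Delta$ and $\hat\Lambda$. To keep $\hat\Delta$ finite, we take $\hat G^{-1}(0)$ to be the smallest observation in $\boldsymbol Y$. Resampling with replacement within each row gives $\hat\Delta^*$ and $\hat\Lambda^*$.

The most extreme ranks measured, counted from below and from above, are

$$r_j=\min_i r_{ji},\qquad s_j=\min_i\,(k_{ji}+1-r_{ji}).$$

As $p\to0$, the functions $h_j(p)$ and $1-h_j(1-p)$ have exact orders $p^{r_j}$ and $p^{s_j}$. We assume the following design conditions throughout.

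- In the *horizontal case*, $r_1=r_2$ and $s_1=s_2$.
- In the *vertical case*, $r_2=s_2=1$. The design of $\boldsymbol X$ is arbitrary.

Balanced samples, including simple random samples, satisfy both conditions and have $h_1=h_2=\mathrm{id}$. The first condition also holds for any two samples with the same design.

To treat the two cases together, put $Q=G^{-1}$ in the horizontal case and $Q=G\circ F^{-1}$ in the vertical case. For $J\subset(0,1)$ define, respectively,

$$T(J)=\sup_{x:\,h_1(F(x))\in J}|\hat\Delta(x)-\Delta(x)|,\qquad T(J)=\sup_{p:\,h_1(p)\in J}|\hat\Lambda(p)-\Lambda(p)|.$$

Define $T^*(J)$ in the same way from $\hat\Delta^*-\hat\Delta$ or $\hat\Lambda^*-\hat\Lambda$. Fix $\alpha\in(0,1)$ and let

$$c(J)=\inf\{x: P(T^*(J)\le x\mid \boldsymbol X,\boldsymbol Y)\ge1-\alpha\}.$$

We omit $J$ when $J=(0,1)$. The bands of Ghosh and Tiwari have half-width $c$, and their Theorems 4 and 5 assert that $P(T\le c)\to1-\alpha$. In the vertical case we also use the adjusted half-width

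$$c_\eta=(1+\eta)c+\eta/\sqrt M,\qquad -1<\eta<1.$$

## 3 Asymptotic properties

For $0<t<M/2$, let $J_t=[t/M,\,1-t/M]$. Restricting attention to $J_t$ excludes two tails, each containing about $\lambda t$ observations of $\boldsymbol X$ on average. The half-width $c$ is still computed over the whole range.

**Theorem 1** *(a) Let $t=t_M\to\infty$. In the horizontal case,*

$$\liminf_{M\to\infty}\ \inf_{F\ \mathrm{continuous},\ G}\ P\{T(J_t)\le c\}\ \ge\ 1-\alpha .$$

*In the vertical case, for every $\eta\in(0,1)$,*

$$\liminf_{M\to\infty}\ \inf_{F,\,G}\ P\{T(J_t)\le c_\eta\}\ \ge\ 1-\alpha .$$

*(b) If $t_M\to0$, both infima tend to zero, even when restricted to continuous $F$ and $G$.*

To cover the extreme tails as well, it is enough to bound the growth of $Q$ at its end points.

**Theorem 2** *Let $F$ and $G$ be continuous. Suppose that $Q$ is bounded and that, as $p\to0$,*

$$Q(p)-Q(0+)=O(p^{r_1/2}),\qquad Q(1-)-Q(1-p)=O(p^{s_1/2}).\tag{1}$$

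*In the horizontal case, $P(T\le c)\to1-\alpha$. In the vertical case, if also $Q(0+)=0$ and $Q(1-)=1$, then for every $\eta\in(0,1)$,*

$$\limsup_{M\to\infty} P(T\le c_{-\eta})\ \le\ 1-\alpha\ \le\ \liminf_{M\to\infty} P(T\le c_\eta).$$

*Remark 1* Condition (1) restricts only the size of $Q$ near 0 and 1. The function may be singular or have a dense set of jumps. Boundedness is necessary in the horizontal case, since otherwise $T=\infty$ and $c<\infty$.

A band is often computed on an interior interval only. No tail condition is then required, and differentiability is needed at just two points.

**Theorem 3** *Let $F$ and $G$ be continuous, let $0<a<b<1$, and suppose that $Q$ has a finite derivative at $a$ and at $b$. In the vertical case, suppose also that $Q$ is continuous on $[a,b]$, $Q(a)>0$ and $Q(b)<1$. Then in both cases, with $I=[h_1(a),h_1(b)]$,*

$$P\{T(I)\le c(I)\}\to1-\alpha .$$

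Monotone functions are differentiable almost everywhere, which gives the following.

**Corollary 1** *For every pair of continuous distributions and Lebesgue-almost every $a<b$ in $(0,1)$, the bootstrap band for $\Delta$ on $\{x:a\le F(x)\le b\}$ has limiting coverage $1-\alpha$.*

## 4 Some counterexamples

### 4.1 Sharpness of the tail condition

The envelope in (1) cannot be enlarged by any unbounded factor. Interior smoothness does not help, and neither does widening the band by a constant factor.

**Theorem 4** *Let $\omega$ be positive and nondecreasing on $(0,1)$, with $\limsup_{p\to0}\omega(p)/p^{r_1/2}=\infty$. In either case there are continuous $F$ and $G$ with the following properties. The function $Q$ extends to an increasing bijection of $[0,1]$, is infinitely differentiable with positive derivative on $(0,1)$, and satisfies the second condition in (1). Moreover $Q\le h_1+\omega$, and for every constant $L$,*

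$$\liminf_{M\to\infty}P\{T\le L(c+M^{-1/2})\}=0.$$

*Remark 2* Two maxima-nomination samples with set size $k$ have $r_1=k$ and $s_1=1$. Consider continuous distributions for which $G^{-1}$ approaches finite end points at rate $O(p)$. By Theorems 2 and 4, the horizontal band is asymptotically valid for all such pairs if and only if $k\le2$.

### 4.2 A Weibull–exponential example

Failure also occurs for standard distributions. The following pair is the one used for the bands in Sect. 5.1 of Ghosh and Tiwari (2007).

**Theorem 5** *Let $F(x)=1-e^{-x^{3/2}}$ and $G(x)=1-e^{-x}$ for $x\ge0$. For balanced samples with any set sizes, in the vertical case,*

$$c/T=O_P\{(\log M)^{-1/3}\}.$$

*In particular, the coverage of the band tends to zero.*

Thus Theorem 5 of that paper does not hold as stated. The decay is slow, so it need not be visible at moderate sample sizes.

### 4.3 Finite grids and ties

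One might expect a band on finitely many points to be safer than a band on a continuum. The reverse can be true.

**Theorem 6** *Let $\delta>0$. In either case there are $F$ and $G$ satisfying the assumptions of Theorem 2, and a finite set $\mathcal D\subset(0,1)$, such that*

$$\limsup_{M\to\infty}P\{T(\mathcal D)\le c(\mathcal D)\}\le\delta .$$

*In the horizontal case there are also a finitely supported $F$ and a continuous $G$ satisfying (1) for which $\limsup P(T\le c)\le\delta$.*

The last statement shows that continuity of $F$ cannot be removed from the horizontal part of Theorem 1 or of Theorem 2.

### 4.4 Gaps in the support

The vertical part of Theorem 2 is false for $\eta=0$. Take balanced samples and $\alpha<1/2$. Let $F$ be uniform on $[0,1]\cup[2,3]\cup[4,5]$ and $G$ uniform on $[1,2]\cup[3,4]$. Then $Q$ takes the values $0,\frac12,1$ on successive thirds of $(0,1)$. Its estimator takes the values $0,y,1$, where $y=\hat G(2)$, and jumps at $\hat F(1)$ and $\hat F(3)$. Hence $T\le y\vee(1-y)$ w.h.p.

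On the other hand, $T^*\ge y$ when $\hat F^*(1)>\hat F(1)$, and $T^*\ge1-y$ when $\hat F^*(3)<\hat F(3)$. Each of these events has conditional probability tending to $1/2$. Therefore $c\ge y\vee(1-y)$ w.h.p., and the coverage tends to one.

## 5 Discussion and conclusion

For continuous distributions and the designs considered here, asymptotic undercoverage of the whole-range horizontal band can arise only in the extreme tails. The same holds for the slightly enlarged vertical band. The admissible tail growth is determined by the most extreme ranks measured. The failures in Theorems 4 and 5 are related to the failure of the bootstrap for a sample maximum, noted by Bickel and Freedman (1981). The failure in Theorem 6 takes place at interior points.

Condition (1) is sharp as an envelope, but we do not claim that it is necessary for each individual pair $(F,G)$. Section 4.4 shows that the unadjusted vertical band can be conservative under the assumptions of Theorem 2. We do not know whether it can undercover there. Other designs, growing set sizes and imperfect ranking are not treated.

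## Appendix: Proofs

We combine a coupling with an anti-concentration bound, in place of a limit law. This general strategy for confidence bands is due to Chernozhukov et al. (2014). Writing a bootstrap empirical distribution function as a composition is a standard device; see Csörgő and Mason (1989). Lemma 1 is an elementary weighted expansion in the spirit of Csörgő et al. (1986).

Composition of maps is written by juxtaposition, and $C$ denotes constants depending only on the designs. Put

$$\epsilon=M^{-1/2},\quad \ell(u)=u\wedge(1-u),\quad N(u)=1+M\ell(u),\quad d=N^{3/5}/M,\quad w=N^{1/3}/M .$$

Note that $\sup w=o(\epsilon)$. Stochastic order symbols for functions are uniform in the argument.

**Reduction to a fixed scale.** Write the observations as $X=F^{-1}h_1^{-1}(U)$, with $Y=G^{-1}h_1^{-1}(V)$ in the horizontal case and $Y=G^{-1}(V)$ in the vertical case. For either of the samples $U$ and $V$, let $K_i$ be the row distribution functions, $q_i$ their weights, and $H=\sum_iq_iK_i$. Thus $K_i=B_{r_{ji},k_{ji}}h_1^{-1}$, except that $K_i=B_{r_{2i},k_{2i}}$ for $V$ in the vertical case.

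The derivative $h_j'(p)$ is $p^{r_j-1}(1-p)^{s_j-1}$ times a polynomial that is positive on $[0,1]$. In particular, $\ell(p)h_1'(p)$ has the same order as $\ell(h_1(p))$. The design conditions therefore imply that each $K_i'$ is continuous on $[0,1]$ and positive on $(0,1)$, and that

$$K_i'\le C,\qquad |K_i''|\le CK_i'/\ell,\qquad H'\ge1/C.\tag{2}$$

Let $\hat K_i$ be the row empirical distribution functions. Denote $H^{-1}(\sum_iq_i\hat K_i)$ by $\Phi$ for the sample $U$ and by $\Gamma$ for the sample $V$. Their inverses at 0 are taken to be the sample minima. Put $S=Qh_1^{-1}$ and

$$(\sigma,\tau)=(\mathrm{id},\,\Gamma^{-1}\Phi)\ \ \text{(horizontal case)},\qquad(\sigma,\tau)=(\Gamma,\,\Phi^{-1})\ \ \text{(vertical case)}.$$

All these maps are nondecreasing, and $\tau$ takes finitely many values, all in $(0,1)$. With stars for bootstrap versions, substitution gives

$$T(J)=\sup_{u\in J}|\sigma S\tau u-Su|,\qquad T^*(J)=\sup_{u\in J}|\sigma^*S\tau^*u-\sigma S\tau u|.\tag{3}$$

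In the horizontal case $J$ must be intersected with the range of $h_1F$, which has no effect when $F$ is continuous. The joint law of $\sigma,\tau,\sigma^*,\tau^*$ does not depend on $F$ or $G$.

We may write $\hat K_i=E_iK_i$ and $\hat K_i^*=\tilde E_iE_iK_i$, where all the $E_i$ and $\tilde E_i$ are independent uniform empirical distribution functions with the sizes of the rows. The functions $\tilde E_iK_i$ describe an independent copy of the data. Quantities computed from this copy carry a tilde.

Call a random function $f$ on $[0,1]$ *tame* if $f(0)=f(1)=0$ and, for some $A=O_P(1)$ and all $u,v$,

$$M|f(u)-f(v)|\le A\,(1+M|u-v|)^{1/2}\{N(u)+N(v)\}^{1/30}.\tag{4}$$

Taking $v$ to be the end point nearer to $u$ shows that $f=O_P(d)$. For any random family of pairs $(u,v)$ with $v-u=O_P(d(u))$, we also have

$$N(v)/N(u)=O_P(1),\qquad N(u)/N(v)=O_P(1),\qquad f(v)-f(u)=O_P(w(u)).\tag{5}$$

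The first two bounds follow from $|N(u)-N(v)|\le O_P(1)N(u)^{3/5}$ and $N\ge1$. The third follows from (4), because $3/10+1/30=1/3$.

**Lemma 1** *There are tame functions $f$ and $g$, determined by the data, such that, with remainders $O_P(w)$,*

$$\tau=\mathrm{id}+f,\qquad\tilde\tau=\mathrm{id}+\tilde f,\qquad\tau^*=\mathrm{id}+f+\tilde f,$$

*and likewise for $\sigma$ with $g$ in place of $f$. Moreover $(f,g)/\epsilon\xrightarrow{d}(\xi,\zeta)$ in the uniform norm, where $\xi$ and $\zeta$ are independent. The process $\xi$ is a finite sum $\sum_i z_i(u)\beta_i(K_i(u))$, with independent Brownian bridges $\beta_i$ and continuous nonvanishing functions $z_i$ on $[0,1]$. At each end point, at least one $K_i'$ in this sum is positive. In the vertical case $\zeta$ has the same form, and in the horizontal case $g=\zeta=0$.*

*Proof of Lemma 1* We first show that $e_i=E_i-\mathrm{id}$ is tame. If $u$ and $v$ are multiples of $1/M$ and $y\ge1$, Bernstein's inequality gives

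$$P\{M|e_i(u)-e_i(v)|>y(1+M|u-v|)^{1/2}\}\le2e^{-y/C}.$$

So, for a constant $A\ge1$, (4) fails at some pair of grid points with probability at most $8\sum_{n,n'\ge1}\exp\{-A(n+n')^{1/30}/C\}$. This bound is free of $M$ and tends to zero as $A\to\infty$. By monotonicity of $E_i$, the oscillation of $e_i$ on a grid cell is at most its absolute increment over the cell plus $2/M$. Hence $e_i$ is tame. So is $e_iK_i$, since $K_i$ is Lipschitz and fixes 0 and 1.

By (2),

$$\left|\frac1{H'(v)}-\frac1{H'(u)}\right|\le C\left(1\wedge\frac{|v-u|}{\ell(u)}\right)\le C\left(1\wedge\frac{1+M|v-u|}{N(u)}\right).\tag{6}$$

Since $1\wedge y\le\sqrt y$, division by $H'$ preserves tameness. If $z=O_P(d)$ and $0\le H+z\le1$, then (6) and the mean value theorem give

$$H^{-1}(H+z)=\mathrm{id}+z/H'+O_P(N^{1/5}/M).$$

Also, by (5), $\hat K_i^*=K_i+e_iK_i+\tilde e_iK_i+O_P(w)$. The three asserted expansions therefore hold for each of $\Phi$ and $\Gamma$, with the tame function $\sum_iq_i(e_iK_i)/H'$.

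Now let $\phi=\mathrm{id}+z+O_P(w)$, with $z$ tame, be any of these six distribution functions. For $v=\phi^{-1}(p)$ we have $\phi(v-)\le p\le\phi(v)$. The jumps of $z$ are $O_P(w)$ by (4), so $p=v+z(v)+O_P(w(v))$. By (5), $\phi^{-1}=\mathrm{id}-z+O_P(w)$. By (5) again, composing two such maps adds their tame parts. This proves the expansions. The remaining assertions follow from Donsker's theorem and (2). □

In particular, all the maps in Lemma 1 are within $O_P(\epsilon)$ of the identity. Consequently,

$$T(J)=\sup_J|S\tau-S|+O_P(\epsilon),\qquad T^*(J)=\sup_J|S\tau^*-S\tau|+O_P(\epsilon).\tag{7}$$

Markov's inequality gives

$$P\{c(J)>x\}\le P\{T^*(J)>x\}/\alpha.\tag{8}$$

**Lemma 2** *Let $\psi=\mathrm{id}+\chi$, where $\chi$ is Lipschitz, $\chi(0)=\chi(1)=0$ and $|\chi'|\le1/2$. Applying $\psi$ or $\psi^{-1}$ to every element of the sample $U$, or of the sample $V$, changes its law by at most $C\|\chi\|_M$ in total variation, where*

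$$\|\chi\|_M^2=M\int_0^1(\chi'^2+\chi^2/\ell^2).$$

*Proof of Lemma 2* The image of an observation in row $i$ under $\psi^{-1}$ has density $K_i'(\psi(u))\psi'(u)$. Since $|\chi|\le\ell/2$, (2) shows that its ratio to $K_i'(u)$ differs from 1 by at most $C(|\chi'|+|\chi|/\ell)$. The squared Hellinger distance for one observation is thus at most $C\|\chi\|_M^2/M$. Squared Hellinger distances are subadditive over independent observations, which proves the claim for $\psi^{-1}$. The claim for $\psi$ follows because total variation is invariant under bijections. □

We use Lemma 2 through the following fact. If $Z_1\le Z_2$ and their laws are within $\delta$ in total variation, then

$$P(Z_1\le x<Z_2)=P(Z_1\le x)-P(Z_2\le x)\le\delta\quad\text{for all }x.\tag{9}$$

Define

$$W(J)=\sup_{u\in J}|\tilde\sigma S\tau^*u-S\tau u|.$$

In the horizontal case $W=T^*$. The next lemma is the main step. It uses only the monotonicity of $S$, which may depend on $M$.

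**Lemma 3** *Let $t\to\infty$ and $\rho\to\infty$ with $M$, and let $J\subset J_t$ be intervals. There are variables $\underline T(J)\le\tilde T(J)\le\overline T(J)$, independent of the data, with the following properties.*

*(a) $\sup_xP\{\underline T(J)\le x<\overline T(J)\}\to0$.*

*(b) W.h.p., $W(\{u:\tau u\in J\})\le\overline T(J)$.*

*(c) W.h.p., $W(\{u\in(0,1):\operatorname{dist}(u,J)\le\rho\epsilon\})\ge\underline T(J)$.*

*(d) In the horizontal case with $G$ continuous, $\sup_xP\{T(J)=x\}\to0$.*

*Proof of Lemma 3* Put

$$\chi=M^{-1}\{(M\ell)^{2/5}\wedge t^{-3/5}M\ell\},\qquad\psi_\pm=\mathrm{id}\pm\chi .$$

Then $|\chi'|\le t^{-3/5}$, and integration gives $\|\chi\|_M^2\le16\,t^{-1/5}$. Define

$$D^+(\psi)=\sup_J(\tilde\sigma S\psi\tilde\tau-S),\qquad D^-(\psi)=\sup_J(S-\tilde\sigma S\psi\tilde\tau),$$

$$\underline T(J)=D^+(\psi_-)\vee D^-(\psi_+),\qquad\overline T(J)=D^+(\psi_+)\vee D^-(\psi_-).$$

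Since $D^+$ increases and $D^-$ decreases with $\psi$, these variables enclose $\tilde T(J)=D^+(\mathrm{id})\vee D^-(\mathrm{id})$.

(a) Apply $\psi_\pm$ to the copy of $V$ in the horizontal case, or to the copy of $U$ in the vertical case. This turns $(\tilde\sigma,\tilde\tau)$ into $(\tilde\sigma,\psi_\pm\tilde\tau)$. Lemma 2 and (9), applied to $D^+$ and $D^-$ separately, bound the probability in (a) by $Ct^{-1/10}$.

(b) On $J_t$ we have $d/\ell\le Ct^{-2/5}$, so $\ell(\tilde\tau v)/\ell(v)\to1$ in probability, uniformly in $v\in J_t$. Since $2/5-1/3=1/15$, w.h.p.

$$\chi(\tilde\tau v)\ge t^{1/15}w(v)/C\quad\text{for all }v\in J_t.\tag{10}$$

If $v=\tau u\in J$, Lemma 1 and (5) give $\tau^*u=\tilde\tau v+O_P(w(v))$. By (10), w.h.p. $\psi_-\tilde\tau v\le\tau^*u\le\psi_+\tilde\tau v$ for all such $u$. Monotonicity gives (b).

(c) For $v\in J$, put $u_\pm=v-f(v)\pm t^{1/30}w(v)$. Then $u_\pm-v$ is both $O_P(d(v))$ and $O_P(\epsilon)$. Hence w.h.p. all these points belong to the set in (c). By Lemma 1 and (5),

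$$\tau u_\pm=v\pm t^{1/30}w(v)+O_P(w(v)),\qquad\tau^*u_\pm=\tilde\tau v+O_P(t^{1/30}w(v)).$$

So w.h.p., for all $v\in J$, we have $\tau u_-\le v\le\tau u_+$ and, by (10), $\psi_-\tilde\tau v\le\tau^*u_\pm\le\psi_+\tilde\tau v$. It follows that

$$\tilde\sigma S\psi_-\tilde\tau v-Sv\le\tilde\sigma S\tau^*u_--S\tau u_-,\qquad Sv-\tilde\sigma S\psi_+\tilde\tau v\le S\tau u_+-\tilde\sigma S\tau^*u_+ .$$

Taking suprema proves (c).

(d) Here $S$ is strictly increasing, $\tilde\sigma=\mathrm{id}$, and $\tilde\tau$ takes finitely many values in $(0,1)$. Thus $\overline T(J)>\tilde T(J)$, and (d) follows from (a). □

**Lemma 4** *In the vertical case, $|T^*(J)-W(J)|\le o_P(1)\{W(J)+\epsilon\}$, uniformly in $S$ and $J$. If $\sup_J|S\tau^*-S\tau|\to0$ in probability, the difference is $o_P(\epsilon)$.*

*Proof of Lemma 4* Put $y=S\tau u$ and $y^*=S\tau^*u$. By Lemma 1,

$$(\sigma^*y^*-\sigma y)-(\tilde\sigma y^*-y)=g(y^*)-g(y)+o_P(\epsilon).$$

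Asymptotic equicontinuity of $g/\epsilon$ proves the second claim. It also gives $g(y^*)-g(y)=o_P(\epsilon)$ when $|y^*-y|\le\sqrt\epsilon$. For the other pairs, $|g(y^*)-g(y)|\le2\sup|g|\le O_P(\sqrt\epsilon)|y^*-y|$. Since $|y^*-y|\le W(J)+O_P(\epsilon)$, the first claim follows. □

**Lemma 5** *Let $Z$ be a function of the data, let $R$ be independent of the data, and let $\varphi$ be a nonrandom nondecreasing function. All three may depend on $M$.*

*(a) If $R\le\varphi(T^*(J))$ w.h.p., and $P(R\le x)\le P(Z\le x)+o(1)$ uniformly in $x$, then $\liminf P\{Z\le\varphi(c(J))\}\ge1-\alpha$.*

*(b) If $R\ge\varphi(T^*(J))$ w.h.p., and $P(R\ge x)\le P(Z>x)+o(1)$ uniformly in $x$, then $\limsup P\{Z\le\varphi(c(J))\}\le1-\alpha$.*

*Proof of Lemma 5* Fix a small $\delta>0$. For (a), let $x$ be the $(1-\alpha-\delta)$-quantile of $R$. When $\varphi(c(J))<x$, the conditional probability of $\varphi(T^*(J))<x\le R$ is at least $\delta$. Hence $\varphi(c(J))\ge x$ w.h.p., while $P(Z\le x)\ge1-\alpha-\delta-o(1)$.

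For (b), let $x$ be the $(1-\alpha+\delta)$-quantile of $R$. The event $T^*(J)\ge c(J)$ has conditional probability at least $\alpha$. So when $\varphi(c(J))>x$, the conditional probability of $R\le x<\varphi(T^*(J))$ is at least $\delta$. Hence $\varphi(c(J))\le x$ w.h.p., while $P(Z>x)\ge\alpha-\delta-o(1)$. Let $\delta\to0$ in both parts. □

In the examples below we specify $S$ as an increasing bijection of $[0,1]$. Every such $S$ arises, in either case, from the uniform $F$ and the continuous $G$ determined by $Q=Sh_1$. We fix an infinitely differentiable distribution function $\theta$ with $\theta(1)=0$ and $\theta(2)=1$.

*Proof of Theorem 1* (a) Take any sequence of admissible pairs $(F_M,G_M)$. Let $\varphi(x)=x$ in the horizontal case and $\varphi(x)=(1+\eta)x+\eta\epsilon$ in the vertical case. By Lemmas 3(c) and 4, w.h.p. $\underline T(J_t)\le W\le\varphi(T^*)$. By Lemma 3(a), Lemma 5(a) applies with $R=\underline T(J_t)$ and $Z=T(J_t)$.

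(b) Take $S(u)=\{u+\theta(Mu/t)\}/2$. By (2), w.h.p. no element of $U$ or $V$ lies below $2t/M$. Then $S$ is linear on an interval containing the ranges of $\tau$ and $\tau^*$, so $c=O_P(\epsilon)$ by (7) and (8). The error at $u=t/M$ is at least $1/2-o_P(1)$. □

**Lemma 6** *Let $S$ be fixed.*

*(a) In the horizontal case with $G$ continuous, $P\{T(J)\le\delta_M\}\to0$ for every fixed nondegenerate interval $J$ and every $\delta_M=o(\epsilon)$.*

*(b) In either case, if $0<\limsup_{u\to0}\{S(u)-S(0+)\}/\sqrt u<\infty$, then $T(J_{\sqrt M})/\epsilon\to\infty$ in probability. The same holds under the corresponding condition at 1.*

*Proof of Lemma 6* Suppose that $\tau-\mathrm{id}\ge\gamma\epsilon$ throughout $[v_1,v_2]$, or that $\tau-\mathrm{id}\le-\gamma\epsilon$ throughout it. Summing the increments of $S$ over steps of length $\gamma\epsilon$ gives

$$\sup_{[v_1,v_2]}|S\tau-S|\ \ge\ \frac{S(v_2)-S(v_1)}{\lceil(v_2-v_1)/(\gamma\epsilon)\rceil}.\tag{11}$$

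(a) Fix $v_1$ in the interior of $J$. The process $\xi$ is continuous and $\xi(v_1)\neq0$ almost surely. For small $\gamma$ and small $v_2-v_1$, the probability that $|\xi|>\gamma$ on $[v_1,v_2]$ is therefore arbitrarily close to one. Since $S(v_2)>S(v_1)$, the claim follows from Lemma 1, the portmanteau theorem and (11).

(b) The assumption provides $\kappa\in(0,1)$, $b>0$ and $u_j\downarrow0$ with $S(u_j)-S(\kappa u_j)\ge b\sqrt{u_j}$. Fix $L>0$ and let $\mathcal E_j$ be the event that $\xi>L\sqrt{u_j}$ on $[\kappa u_j,u_j]$. By the form of $\xi$, the processes $u_j^{-1/2}\xi(u_j\,\cdot)$ converge weakly to a positive multiple of Brownian motion. Hence $\liminf_jP(\mathcal E_j)>0$, and $\limsup_j\mathcal E_j$ has positive probability.

This last event belongs to the germ $\sigma$-field of the bridges at 0. Near 0 their law is equivalent to that of independent Brownian motions, so the event has probability one by Blumenthal's zero–one law. Some finite union of the $\mathcal E_j$ therefore has probability arbitrarily close to one. By the portmanteau theorem, the same is true for large $M$ with $(\tau-\mathrm{id})/\epsilon$ in place of $\xi$. On that union, (11) gives $\sup_{J_{\sqrt M}}|S\tau-S|\ge bL\epsilon/2$ for large $M$. As $L$ is arbitrary, (7) proves the claim. The end point 1 is symmetric. □

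*Proof of Theorem 2* Put $\Omega(u)=\{S(u)-S(0+)\}\vee\{S(1-)-S(1-u)\}$. Condition (1) says that $\Omega(u)=O(\sqrt u)$. Let $t\to\infty$ with $t\le\sqrt M$, and write $\underline T,\overline T$ for the variables of Lemma 3 with $J=J_t$.

By Lemma 1, w.h.p. $\tau$ maps $J_{2t}$ into $J_t$, and $\tau$ and $\tau^*$ move each point outside $J_{2t}$ by less than $t/M$. The points outside $J_{2t}$ thus contribute at most $\Omega(3t/M)+o_P(\epsilon)$ to $T$ and to $W$. The $o_P(\epsilon)$ term occurs only in the vertical case, where $\sigma-\mathrm{id}$ and $\tilde\sigma-\mathrm{id}$ are evaluated at points tending to 0 or 1. By Lemma 3, there are constants $b_M=\Omega(3t/M)+o(\epsilon)$ such that w.h.p.

$$T(J_t)\le T\le T(J_t)\vee b_M,\qquad\underline T\le W\le\overline T\vee b_M .$$

We now choose $t$. If $\Omega(u)=o(\sqrt u)$, let $t$ grow so slowly that $b_M=o(\epsilon)$. In the horizontal case Lemma 6(a) then gives $T(J_t)>b_M$ w.h.p. If $\Omega(u)$ is not $o(\sqrt u)$, Lemma 6(b) applies. Since $b_M=O(\epsilon\sqrt t)$, we can then let $t$ grow so slowly that $T(J_t)>b_M$ w.h.p., in either case. Whenever $T(J_t)>b_M$ w.h.p., also $\overline T\ge\tilde T(J_t)>b_M$ w.h.p. In all cases, therefore, w.h.p.

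$$T(J_t)\le T\le T(J_t)+\delta_M,\qquad\underline T\le W\le\overline T+\delta_M,\tag{12}$$

where $\delta_M=0$ in the horizontal case and $\delta_M=o(\epsilon)$ in the vertical case.

In the horizontal case, (12) and Lemma 3(a) show that the distribution functions of $\underline T$, $T$ and $\overline T$ differ by $o(1)$ uniformly. Their largest jumps tend to zero by Lemma 3(d). Apply the two parts of Lemma 5 with $Z=T$, $\varphi=\mathrm{id}$, and $R=\underline T$ or $R=\overline T$.

In the vertical case, again take $Z=T$. Apply Lemma 5(a) with $R=\underline T+\delta_M$ and $\varphi(x)=(1+\eta)x+\eta\epsilon$. Apply Lemma 5(b) with $R=\overline T-\eta\epsilon/2$ and $\varphi(x)=(1-\eta)x-\eta\epsilon$. The inequalities between $R$ and $\varphi(T^*)$ follow from (12) and Lemma 4. The inequalities between distribution functions follow from (12) and Lemma 3(a). □

*Proof of Theorem 3* Write $I=[v_1,v_2]$, so that $S$ is differentiable at $v_1$ and $v_2$. Let $\rho\to\infty$ so slowly that $\rho\epsilon\to0$ and

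$$\sup_{|v-v_j|\le2\rho\epsilon}|S(v)-S(v_j)-S'(v_j)(v-v_j)|=o(\epsilon),\qquad j=1,2.$$

Put $I^\pm=[v_1\mp\rho\epsilon,\ v_2\pm\rho\epsilon]$. W.h.p. $\tau(I)\subset I^+$. Lemma 3 with $t=\sqrt M$ gives, w.h.p.,

$$\underline T(I^-)\le W(I)\le\overline T(I^+).\tag{13}$$

Uniformly for $|u-v_j|\le\rho\epsilon$, Lemma 1 gives

$$\sigma S\tau u-Su=S'(v_j)f(v_j)+g(S(v_j))+o_P(\epsilon).$$

Let $Z_0$ be the larger absolute value of these two leading terms. For some $\delta_M=o(\epsilon)$, w.h.p. $T(I^-)\ge Z_0-\delta_M$ and $T(I^+)\le T(I^-)\vee(Z_0+\delta_M)$. On this event, $T(I^-)\le x<T(I^+)$ implies

$$Z_0-\delta_M\le T(I^-)\le x<Z_0+\delta_M.\tag{14}$$

In the horizontal case with $S'(v_1)=S'(v_2)=0$, we have $Z_0=0$, and (14) has probability $o(1)$ by Lemma 6(a). In every other case $Z_0/\epsilon$ has a continuous limit law, so (14) again has probability $o(1)$. Both bounds are uniform in $x$. Together with Lemma 3(a), this shows that the distribution functions of $\underline T(I^-)$, $T(I)$ and $\overline T(I^+)$ differ by $o(1)$ uniformly. The horizontal case now follows from (13) and Lemmas 3(d) and 5.

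In the vertical case, $S$ is continuous at every point of $I$. By Lemma 4, w.h.p. $|T^*(I)-W(I)|\le\delta_M$ for some $\delta_M=o(\epsilon)$. We claim that

$$\sup_xP\{|T(I)-x|\le\delta_M\}\to0.\tag{15}$$

Fix $\gamma>0$ and let $\psi=\mathrm{id}+\gamma\epsilon\ell$. Applying $\psi^{-1}$ to the sample $V$ turns $(\sigma,\tau)$ into $(\sigma\psi,\tau)$. By Lemma 2 it changes the law by at most $C\gamma$. Put

$$D=\sup_I(\sigma S\tau-S),\qquad D_1=\sup_I(\sigma\psi S\tau-S)\ge D.$$

By Lemma 1, $\sigma\psi-\sigma=\gamma\epsilon\ell+o_P(\epsilon)$. Also, $S\tau(I)$ lies w.h.p. in a fixed compact subset of $(0,1)$. Hence $D_1>D+2\delta_M$ w.h.p., and by (9),

$$P(|D-x|\le\delta_M)\le P(D\le x+\delta_M<D_1)+o(1)\le C\gamma+o(1).$$

The same argument with $\mathrm{id}-\gamma\epsilon\ell$ applies to $\sup_I(S-\sigma S\tau)$. Letting $\gamma\to0$ proves (15). Lemma 5 now applies with $Z=T(I)$, $\varphi=\mathrm{id}$, and $R=\underline T(I^-)-\delta_M$ or $R=\overline T(I^+)+\delta_M$. □

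*Proof of Theorem 4* Let $\bar\omega=1\wedge(\omega h_1^{-1})$, so that $\limsup_{u\to0}\bar\omega(u)/\sqrt u=\infty$. We can choose $u_1>u_2>\cdots$ inductively, with $0<u_j\le4^{-j}$, such that

$$a_j:=2^{-j-1}\bar\omega(u_j)\ \ge\ jL_j\sqrt{u_j},\qquad\text{where } L_j=1+\sup|\theta'|\sum_{i<j}a_i/u_i .$$

Put

$$S(u)=\Big(1-\sum_ja_j\Big)u+\sum_ja_j\,\theta(u/u_j).$$

Then $S(u)\le u+\bar\omega(u)$, and $S$ is linear near 1. Thus $Q=Sh_1$ has the stated properties. On $[2u_j,1]$, the function $S$ is Lipschitz with constant $L_j$.

Let $j\to\infty$, and take the largest available sample size $M\le1/(ju_j)$. Then $\epsilon\le C\sqrt{ju_j}$. With probability at least $1-C/j$, no element of $U$ or $V$ lies below $2u_j$. By (7) and (8), $c=O_P(L_j\epsilon)$. The error at $u_j$ gives $T\ge a_j-O_P(\epsilon)$ w.h.p. Since $a_j/(L_j\epsilon)\ge\sqrt j/C\to\infty$, the result follows. □

*Proof of Theorem 5* Here $S=Q$, and

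$$\Psi(v):=1-S(1-v)=\exp\{-(\log(1/v))^{2/3}\},\qquad\Psi_1(v):=v\Psi'(v)=\tfrac23\Psi(v)(\log(1/v))^{-1/3}.$$

Both functions are slowly varying at 0. In particular, $\epsilon^{2/3}=o(\Psi_1(1/M))$. Let $v_0=1-\max U$. By (2), $1/(Mv_0)=O_P(1)$. Letting $u\to1$ in (7) gives

$$T\ge\Psi(v_0)-O_P(\epsilon)\ge\{1-o_P(1)\}\Psi(1/M).$$

We next bound $|S\tau^*u-S\tau u|$. For $u\le1/2$ it is $O_P(\epsilon^{2/3})$, since $S$ is Hölder continuous of order $2/3$ on $[0,2/3]$. For $u>1/2$ it equals $\Psi'(v)|\tau^*u-\tau u|$, where $1-v$ lies between $\tau u$ and $\tau^*u$. W.h.p. all these $v$ lie in $[v_0,2/3]$. By Lemma 1 and (5),

$$|\tau^*u-\tau u|=O_P(d(1-v))=O_P(1)\,v\,(Mv)^{-2/5}.$$

The function $v^{-2/5}\Psi_1(v)$ is decreasing near 0 and tends to infinity there. So for each fixed $A$, the supremum of $(Mv)^{-2/5}\Psi_1(v)$ over $[1/(AM),2/3]$ is $O(\Psi_1(1/M))$. By (7) and (8), $c=O_P(\Psi_1(1/M))$. Dividing by the lower bound for $T$ completes the proof. □

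*Proof of Theorem 6* Let $\pi(z)$ be the standard normal upper tail probability. Fix a large $z$ and put $n=\lceil\sqrt z/\pi(z)\rceil$. For $\kappa,\gamma\in(0,1)$, let $u_j=\kappa^j$, $\mathcal D=\{u_1,\dots,u_n\}$ and $\nu_j^2=\operatorname{Var}\xi(u_j)$. Define

$$S(u)=A^{-1}\Big[u+\sum_{j=1}^n\{(u-u_j)_+/\nu_j\}^\gamma\Big],$$

where $A$ is chosen so that $S(1)=1$. This function is Lipschitz near both end points, so the assumptions of Theorem 2 hold.

Put $Z_j=\xi(u_j)/\nu_j$, and let $(\tilde Z_j)$ be an independent copy of $(Z_j)$. Near $u_j$, every term of $S$ except the $j$th term of the sum is Lipschitz. Lemma 1 and (7) give

$$\{AT(\mathcal D)\}^{1/\gamma}/\epsilon\xrightarrow{d}\max_j(Z_j)_+,\qquad\{AT^*(\mathcal D)\}^{1/\gamma}/\epsilon\xrightarrow{d}R_\gamma:=\max_j\big|(Z_j+\tilde Z_j)_+^\gamma-(Z_j)_+^\gamma\big|^{1/\gamma}.$$

Compare both $T(\mathcal D)$ and $c(\mathcal D)$ with $(z\epsilon)^\gamma/A$. By (8),

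$$\limsup_{M\to\infty}P\{T(\mathcal D)\le c(\mathcal D)\}\le P(\max_jZ_j\le z)+P(R_\gamma\ge z)/\alpha.\tag{16}$$

For small $u<v$, we have $|\operatorname{Cov}(\xi(u),\xi(v))|\le Cu$ and $\operatorname{Var}\xi(u)\ge u/C$. The correlations among the $Z_j$ are therefore $O(\sqrt\kappa)$. As $\kappa\to0$, the first term in (16) tends to $(1-\pi(z))^n\le e^{-\sqrt z}$. Fix $\kappa$ so that it is at most $2e^{-\sqrt z}$.

Now let $\gamma\to0$. The $j$th term of $R_\gamma$ tends to zero if $Z_j$ and $Z_j+\tilde Z_j$ have the same sign. Otherwise it equals the positive one of the two. Since $\pi(z+s)\le e^{-zs}\pi(z)$ for $s\ge0$,

$$P(Z_j<0,\ Z_j+\tilde Z_j\ge z)\le\pi(z)/z,\qquad P(Z_j\ge z,\ Z_j+\tilde Z_j<0)\le\pi(z)^2 .$$

Hence $\limsup_{\gamma\to0}P(R_\gamma\ge z)\le(\sqrt z+1)\{1/z+\pi(z)\}$. Choosing first $z$, then $\kappa$ and then $\gamma$ makes (16) smaller than $\delta$.

For the last assertion, note that $S$ does not involve $F$ in the horizontal case. Keep $G$, and take an $F$ with $n+1$ atoms such that the values of $h_1F$ in $(0,1)$ are exactly $\mathcal D$. By (3), $T$ and $c$ for this pair are the variables $T(\mathcal D)$ and $c(\mathcal D)$ above. □

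## References

Beare, B. K., Kaji, T. (2025). A necessary and sufficient condition for convergence in distribution of the quantile process in $L^1(0,1)$. arXiv:2502.01254.

Beare, B. K., Kaji, T. (2026). Convergence in distribution of the P–P process in $L^1[0,1]$. arXiv:2601.18390.

Bickel, P. J., Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *The Annals of Statistics*, *9*, 1196–1217.

Chen, Z. (2001). Non-parametric inferences based on general unbalanced ranked-set samples. *Journal of Nonparametric Statistics*, *13*, 291–310.

Chernozhukov, V., Chetverikov, D., Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *The Annals of Statistics*, *42*, 1787–1818.

Chernozhukov, V., Fernández-Val, I., Melly, B., Wüthrich, K. (2020). Generic inference on quantile and quantile effect functions for discrete outcomes. *Journal of the American Statistical Association*, *115*, 123–137.

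Csörgő, M., Csörgő, S., Horváth, L., Mason, D. M. (1986). Weighted empirical and quantile processes. *The Annals of Probability*, *14*, 31–85.

Csörgő, S., Mason, D. M. (1989). Bootstrapping empirical functions. *The Annals of Statistics*, *17*, 1447–1471.

Doksum, K. A. (1974). Empirical probability plots and statistical inference for nonlinear models in the two-sample case. *The Annals of Statistics*, *2*, 267–277.

Doksum, K. A., Sievers, G. L. (1976). Plotting with confidence: graphical comparisons of two populations. *Biometrika*, *63*, 421–434.

Ghosh, K., Tiwari, R. C. (2007). Empirical process approach to some two-sample problems based on ranked set samples. *Annals of the Institute of Statistical Mathematics*, *59*, 757–787.

Knight, K. (1998). Bootstrapping sample quantiles in non-regular cases. *Statistics and Probability Letters*, *37*, 259–267.

Li, G., Tiwari, R. C., Wells, M. T. (1996). Quantile comparison functions in two-sample problems, with applications to comparisons of diagnostic markers. *Journal of the American Statistical Association*, *91*, 689–698.

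Lu, H. H. S., Wells, M. T., Tiwari, R. C. (1994). Inference for shift functions in the two-sample problem with right-censored data: with applications. *Journal of the American Statistical Association*, *89*, 1017–1026.

Zwingmann, T., Holzmann, H. (2020). Weak convergence of quantile and expectile processes under general assumptions. *Bernoulli*, *26*, 323–351.
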